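# Reweighted Ambient Gaussian Landmarks and a One-Third Law for Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel approximations $K(x,Z)MK(Z,y)$ built from $m$ independent standard Gaussian landmarks in $\mathbb R^n$. The core $M$ is any matrix chosen from the landmarks without seeing the data. For $(1+x^\top y)^d$ with fixed $d\ge4$, the minimax mean-square error on the unit sphere tends to zero as $n\to\infty$ if and only if $m/n^{\lfloor 2d/3\rfloor/2}\to\infty$. The threshold exponent is $0$ for $d\le2$ and $1/2$ for $d=3$. For every fixed $d$ and $\eta>0$, we determine this error up to constant factors when $n$ is large and $m\le n^{d-\eta}$. On the unit ball the exponent is $d/2$ for $d\ge2$. For positive semidefinite cores on the sphere it is $d-2$ for $d\ge3$, up to an arbitrarily small loss. For the Gaussian kernel $e^{-\gamma\|x-y\|^2/2}$ on the sphere, with fixed $\gamma\ne1$, the error vanishes exactly when $m$ is superpolynomial in $n$.

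## 1 The reweighting question and the scope of the results

Ferudun [1] examines a proposal of Király [2]: on a low-dimensional algebraic manifold in $\mathbb R^n$, the Nyström formula should approximate a polynomial kernel from logarithmically many ambient Gaussian landmarks. The proposal is refuted in [1] for $k(x,y)=1+x^\top y$ on the circle $\mathcal C_n=S^{n-1}\cap\operatorname{span}(e_1,e_2)$. Higher degrees, reweighting, regularization and the Gaussian kernel are left open there.

That counterexample is easy to repair. In degree one, $m^{-1}K(x,Z)K(Z,y)$ is unbiased and has variance $O(1/m)$ on the unit ball. We ask how much of the obstruction survives every repair of this kind.

Let the rows $z_1,\dots,z_m$ of $Z$ be independent $N(0,I_n)$ vectors, with $n\ge3$. A *core* is a real $m\times m$ matrix $M$ that depends measurably on $Z$ and on independent randomness, but not on the queries. It need not be symmetric, bounded or efficiently computable. Put

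$$\tilde k_M(x,y)=K(x,Z)\,M\,K(Z,y),\qquad K(x,Z)=(k(x,z_j))_{j=1}^m,\tag{1}$$

$$\mathcal E(n,m)=\inf_M\ \sup_{x,y\in S^{n-1}}\big(\mathbb E|\tilde k_M(x,y)-k(x,y)|^2\big)^{1/2}.\tag{2}$$

Write $\mathcal E_{\rm ball}$ when the queries range over the unit ball. Write $\mathcal E_+$ when they range over the sphere and $M\succeq0$ is required. For $k(x,y)=(1+x^\top y)^d$, with $d$ fixed and $n\to\infty$, we obtain the following thresholds.

| Queries | Cores | Degree | Condition for vanishing error |
|---|---|---|---|
| sphere | all | $d=1,2$ | iff $m\to\infty$ |
| sphere | all | $d=3$ | iff $m/\sqrt n\to\infty$ |
| sphere | all | $d\ge4$ | iff $m/n^{\lfloor2d/3\rfloor/2}\to\infty$ |
| ball | all | $d\ge2$ | iff $m/n^{d/2}\to\infty$ |
| sphere | $M\succeq0$ | $d\ge3$ | holds for $m\ge n^{d-2+\eta}$, fails for $m\le n^{d-2-\eta}$ |

Here $\eta>0$ is arbitrary and fixed. Thus from degree three on, no core gives a logarithmic guarantee valid on all unit circles. In those degrees the optimal count also requires an indefinite core, although the kernel is positive semidefinite. Theorem 5 gives the order of the error on the sphere. Theorem 8 gives its exact limit between consecutive half-integer powers of $n$, for polynomial and Gaussian kernels.

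The factor one third has two sources. The off-diagonal entries of $M$ can correct the coefficient of $(x^\top y)^a$ once $m^2\gg n^a$. The diagonal entries can exploit the fluctuations of $\|z_j\|^2/n$ to order $J$ once $m\gg n^J$. So $n^\kappa$ landmarks provide about $2\kappa+\kappa$ adjustable parameters. Our lower bound shows that no core provides more.

The exact reconstruction criterion for the Nyström core is due to Király, Kreuzer and Theran [3]. The approximations on varieties of Altschuler and Parrilo [4] and the dimension-free sketches of Ahle et al. [5] are not of the form (1). The closest high-dimensional result is the staircase law of Ghorbani, Mei, Misiakiewicz and Montanari [6]: fitting a degree-$d$ harmonic with random features takes about $n^d$ features. That law concerns linear approximation of one function, whereas (2) is bilinear and entrywise. We use one Gram-matrix estimate from [6].

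Both ingredients of our upper bound have precedents. The square-root saving from off-diagonal sums appears in variance estimation [7, 8], and fitted or signed radial weights appear in random-feature constructions [9, 10]. The case $\gamma=1$ of Corollary 9 is the known positive random-feature identity [11]. We know of no earlier determination of (2).

## 2 Attainable profiles and a dual certificate

We treat two cases together:

- **(P)** $k(x,y)=(1+x^\top y)^d$, with $F(u)=(1+u)^d$ and $f=F$.
- **(G)** $k(x,y)=e^{-\gamma\|x-y\|^2/2}$ for $\gamma>0$, with $F(u)=e^{\gamma u}$ and $f(t)=e^{\gamma(t-1)}$.

On the sphere, $k(x,y)=f(x^\top y)$. Also $k(x,z_j)$ equals $F(x^\top z_j)$ times a positive factor depending only on $z_j$. Absorbing these factors into $M$, we may write

$$\tilde k_M(x,y)=\sum_{i,j}M_{ij}F(x^\top z_i)F(y^\top z_j).$$

Constants $c,C>0$ may depend on the kernel and on other fixed parameters, but never on $n$, $m$, $M$ or the queries.

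Let $g,g'$ be standard normal variables with correlation $t$. The Hermite expansion gives

$$\Gamma(s,t):=\mathbb E\,F(\sqrt s\,g)F(\sqrt s\,g')=\sum_{a\ge0}\beta_a(s)t^a,\qquad \beta_a(s)=\frac{s^a}{a!}\big(\mathbb EF^{(a)}(\sqrt s\,g)\big)^2.\tag{3}$$

We have $\beta_a(1)>0$ for $a\le d$ in case (P), and for all $a$ in case (G). Set $\Gamma_j(t)=\partial_s^j\Gamma(1,t)$. For integers $A,J\ge-1$, define

$$V_{A,J}=\operatorname{span}\{1,t,\dots,t^A,\ \Gamma_0,\dots,\Gamma_J\},\qquad \Delta_{A,J}=\min_{v\in V_{A,J}}\ \max_{|t|\le1}|f(t)-v(t)|.$$

An index $-1$ denotes an empty list. Call $(A,J)$ *separated* if the listed functions together with $f$ are linearly independent.

**Lemma 1.** *Fix $A,J\ge0$, with $A\le d$ in case (P), and fix $v\in V_{A,J}$. For $m\ge2$ there is a symmetric core such that, for all unit $x,y$,*

$$\mathbb E\,\tilde k_M(x,y)=v(x^\top y),\qquad \operatorname{Var}\tilde k_M(x,y)\le C\Big(\frac{n^J}{m}+\frac{n^A}{m^2}\Big).$$

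*Proof.* For a polynomial $P=\sum_\alpha P_\alpha\xi^\alpha$, let $W[P]=\sum_\alpha P_\alpha\mathrm{He}_\alpha$, where $\mathrm{He}_\alpha$ are the monic Hermite polynomials. Put $\|P\|^2=\sum_\alpha\alpha!P_\alpha^2=\mathbb EW[P]^2$. Gaussian integration by parts gives

$$\mathbb E\big[W[P](z)h(z)\big]=\mathbb E\big[P(\partial)h(z)\big]$$

for the polynomial and exponential functions $h$ used here.

Gaussian hypercontractivity gives $\|W[P]\|_{L^q}\le(q-1)^{\deg P/2}\|P\|$ for $q\ge2$. Consequently $\|PP'\|\le C\|P\|\|P'\|$ for polynomials of bounded degree. Indeed, when $P$ and $P'$ are homogeneous, $W[PP']$ is the top Hermite component of $W[P]W[P']$.

Given polynomials $D(\xi)$ and $B(\xi,\xi')=B(\xi',\xi)$ of bounded degree, take

$$M_{ii}=\frac{W[D](z_i)}{m},\qquad M_{ij}=\frac{W[B](z_i,z_j)}{m(m-1)}\quad(i\ne j).\tag{4}$$

Then $\tilde k_M(x,y)$ is a sample mean plus a U-statistic with kernel $W[B](z,z')F(x^\top z)F(y^\top z')$. Averaging this kernel over $z'$ gives $W[B_y](z)F(x^\top z)$, where

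$$B_y(\xi)=\mathbb E\big[B(\xi,\partial_{z'})F(y^\top z')\big].$$

For $\|x\|,\|y\|\le1$, the Hoeffding decomposition and Hölder's inequality therefore yield

$$\operatorname{Var}\tilde k_M(x,y)\le C\Big(\frac{\|D\|^2+\|B_x\|^2+\|B_y\|^2}{m}+\frac{\|B\|^2}{m^2}\Big).\tag{5}$$

Now let $x,y$ be unit vectors with $x^\top y=t$. By the heat equation, $D=(\xi^\top\xi/2)^j$ contributes $\Gamma_j(t)$ to the mean. Since $\|\xi^\top\xi\|^2=2n$, it has $\|D\|^2\le Cn^j$. The choice $B=(\xi^\top\xi')^a/a!$ contributes $\beta_a(1)t^a$. Since $\|\xi^\top\xi'\|^2=n$, it has $\|B\|^2\le Cn^a$. Its $B_y$ is a fixed multiple of $(\xi^\top y)^a$, so $\|B_y\|\le C$. Linear combinations of these choices give every $v\in V_{A,J}$. $\square$

For the converse we fix $(Z,M)$ and average over the queries. Let $\mathbb E_t$ denote the average over uniformly distributed unit pairs with $x^\top y=t$, and let $\mathbb E_*$ denote the average over independent uniform unit vectors. Put

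$$e(t)^2=\mathbb E_t|\tilde k_M-k|^2,\qquad e_*^2=\mathbb E_*|\tilde k_M-k|^2.$$

If the supremum in (2) equals $\varepsilon$ for a given core, then $\mathbb Ee(t)^2\le\varepsilon^2$ and $\mathbb Ee_*^2\le\varepsilon^2$.

We recall some standard facts about spherical harmonics; see [6, Section 5]. Let $Q_a$ be the degree-$a$ Gegenbauer polynomial of $S^{n-1}$, normalized by $Q_a(1)=1$. Let $N_a$ be the dimension of the space of degree-$a$ harmonics. Then $|Q_a|\le1$ on $[-1,1]$, and $N_a$ is nondecreasing in $a$. For unit $\omega,\omega'$,

$$\mathbb E_t\big[Q_a(x^\top\omega)Q_{a'}(y^\top\omega')\big]=\mathbf 1_{a=a'}\,Q_a(t)Q_a(\omega^\top\omega')/N_a.\tag{6}$$

For fixed $a$ and $n\to\infty$, we have $N_a\sim n^a/a!$. Also $Q_a(t)\to t^a$ and $\sqrt{N_a}\,Q_a(u/\sqrt n)\to\mathrm{He}_a(u)/\sqrt{a!}$ coefficientwise.

Write $z_i=\sqrt{ns_i}\,\omega_i$, where $ns_i\sim\chi_n^2$ is independent of the uniform direction $\omega_i$. Expand

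$$F(\sqrt{ns}\,x^\top\omega)=\sum_a\hat F_a(s)\sqrt{N_a}\,Q_a(x^\top\omega).$$

The moments of $\sqrt n\,x_1$ are dominated by those of $g$ and converge to them. Hence $\hat F_a(s)^2\to\beta_a(s)$ locally uniformly in $s$. By (6),

$$\mathbb E_t\tilde k_M=\sum_a\langle M,G_a\rangle Q_a(t),\qquad (G_a)_{ij}=\hat F_a(s_i)\hat F_a(s_j)Q_a(\omega_i^\top\omega_j),\tag{7}$$

where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

We use the following case of [6, Proposition 3]. For fixed $a\ge1$ and $\eta>0$, and $m\le n^{a-\eta}$, the matrix $(Q_a(\omega_i^\top\omega_j))_{ij}-I$ tends to zero in operator norm, in probability. A chi-square tail bound also gives $\max_i|s_i-1|\to0$ in probability. Therefore

$$\|G_a-\beta_a(1)I\|_{\rm op}\to0\quad\text{in probability, uniformly for }m\le n^{a-\eta}.\tag{8}$$

**Lemma 2.** *Let $b=d$ in case (P), or fix any integer $b\ge1$ in case (G). Fix $\eta>0$ and suppose $m\le n^{b-\eta}$. There is an event $\Omega_n$, determined by $Z$ and of probability tending to one, on which every matrix $M$ satisfies*

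$$\|M\|_F\le C(e_*+n^{-b/2}).$$

*Proof.* Let $\Omega_n$ be the event $G_b\succeq\frac12\beta_b(1)I$. Its probability tends to one by (8). Project onto the degree-$b$ harmonics in each variable. The projection of $\tilde k_M$ has squared norm

$$\operatorname{tr}(MG_bM^\top G_b)\ge\lambda_{\min}(G_b)^2\|M\|_F^2.$$

Since $k$ is positive semidefinite, $f=\sum_af_aQ_a$ with $f_a\ge0$ and $\sum_af_a=f(1)$. The projection of $k$ thus has norm $f_b/\sqrt{N_b}\le Cn^{-b/2}$. The two projections differ by at most $e_*$ in norm. $\square$

An accurate core is therefore small in Frobenius norm. The next lemma finds a functional that detects $f$ and nearly annihilates the contribution of every such core.

**Lemma 3.** *Fix a separated pair $(A,J)$. There are a finite set $T\subset[-1,1]$ and deterministic functionals $\Lambda_nh=\sum_{t\in T}\lambda_{n,t}h(t)$ with*

$$\sum_{t\in T}|\lambda_{n,t}|\to1,\qquad \Lambda_nf\to\Delta_{A,J}>0,$$

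*such that, for large $n$, the matrix $H=\sum_a(\Lambda_nQ_a)G_a$ satisfies*

$$\mathbb E\|H\|_F^2\le C\Big(\frac m{n^{J+1}}+\frac{m^2}{n^{A+1}}\Big).\tag{9}$$

*Under the assumptions of Lemma 2, on $\Omega_n$ every matrix $M$ satisfies*

$$\Lambda_nf\le\sum_{t\in T}|\lambda_{n,t}|\,e(t)+C(e_*+n^{-b/2})\|H\|_F.\tag{10}$$

*Proof.* Put

$$\Gamma^{(n)}(s,t)=\mathbb E_t\big[F(\sqrt{ns}\,x_1)F(\sqrt{ns}\,y_1)\big]=\sum_a\hat F_a(s)^2Q_a(t).$$

Terms of odd total degree average to zero, so this is a power series in $s$. Polar coordinates give $\Gamma(s,t)=\mathbb E\,\Gamma^{(n)}(ss_1,t)$. Hence the coefficient of $s^i$ in $\Gamma^{(n)}$ is its coefficient in $\Gamma$ divided by $\mathbb Es_1^i$. This divisor is at least one and tends to one.

The function $\Gamma$ is a polynomial in case (P) and equals $e^{\gamma^2s(1+t)}$ in case (G). For each fixed $j$ it follows that, uniformly in $|t|\le1$,

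$$\partial_s^j\Gamma^{(n)}(1,t)\to\Gamma_j(t),\qquad |\partial_s^j\Gamma^{(n)}(s,t)|\le Ce^{Cs}\quad(s\ge0).\tag{11}$$

Give $V_{A,J}\oplus\mathbb Rf$ the uniform norm. The functional $\Lambda$ that vanishes on $V_{A,J}$ and sends $f$ to $\Delta_{A,J}$ has norm one. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. So $\Lambda$ is a finite combination of evaluations with total absolute weight one.

Choose also finite combinations of evaluations $\Theta_l$ dual to the listed basis of $V_{A,J}$. Apply them to the perturbed list

$$1,t,\dots,t^A,\qquad \partial_s^j\Gamma^{(n)}(1,\cdot)\quad(0\le j\le J).$$

By (11), the resulting matrix tends to the identity, while the values of $\Lambda$ on this list tend to zero. Subtracting $o(1)$ multiples of the $\Theta_l$ from $\Lambda$ therefore gives a functional $\Lambda_n$ that annihilates the perturbed list exactly.

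The diagonal entries of $H$ are $H_{ii}=\Lambda_n\Gamma^{(n)}(s_i,\cdot)$. Taylor's theorem and (11) give $|H_{ii}|\le C|s_i-1|^{J+1}e^{Cs_i}$. For fixed $q$ we have $\mathbb E|s_i-1|^q=O(n^{-q/2})$, and $\mathbb Ee^{4Cs_i}=O(1)$ for large $n$. By Cauchy–Schwarz, $\mathbb EH_{ii}^2\le Cn^{-J-1}$.

Only degrees $a>A$ occur in $H$. For $i\ne j$, the variables $Q_a(\omega_i^\top\omega_j)$ are orthogonal, with second moments $1/N_a$. Since $\sum_a\mathbb E\hat F_a(s_1)^2=\mathbb EF(g)^2$,

$$\mathbb EH_{ij}^2\le C\sum_{a>A}\frac{(\mathbb E\hat F_a(s_1)^2)^2}{N_a}\le\frac{C(\mathbb EF(g)^2)^2}{N_{A+1}}\le Cn^{-A-1}.$$

This proves (9).

Finally, (7) gives $\Lambda_n(\mathbb E_t\tilde k_M)=\langle M,H\rangle$, and $|f(t)-\mathbb E_t\tilde k_M|\le e(t)$. Cauchy–Schwarz and Lemma 2 give (10). $\square$

## 3 A sharp rate and the landmark threshold

This section concerns case (P). Call a pair of integers $A,J\ge0$ *admissible* if

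$$A+1+\max(J,1)\ge d.$$

**Lemma 4.** *Let $A,J\ge0$. If $(A,J)$ is admissible, then $f\in V_{A,J}$. Otherwise $(A,J)$ is separated.*

*Proof.* Define the polynomials $p_r(u)=\big(\mathbb E(\sqrt u+g)^r\big)^2/r!$. By (3),

$$\beta_{d-r}(s)=d!\binom dr s^dp_r(1/s).\tag{12}$$

Since $\mathbb E(v+g)^r=i^{-r}\mathrm{He}_r(iv)$, Mehler's formula gives

$$\sum_{r\ge0}p_r(u)w^r=(1-w^2)^{-1/2}e^{u\tau},\qquad \tau=\frac w{1-w}.\tag{13}$$

Put $L=d-A-1$. If $L<0$, then $f\in V_{A,J}$ trivially, so assume $L\ge0$. The substitution $p\mapsto d!\,s^dp(1/s)$ is invertible on Taylor expansions of order $J$ at $1$. Thus coefficient vectors for $\Gamma_0,\dots,\Gamma_J$ correspond bijectively to polynomials $U$ of degree at most $J$, and the associated combination is

$$\sum_{r=0}^d\binom dr\,\big(U(\partial)p_r\big)(1)\;t^{d-r}.$$

This agrees with $\rho f$ modulo polynomials of degree at most $A$ exactly when $(U(\partial)p_r)(1)=\rho$ for $0\le r\le L$. By (13) and the identity $(1+w)/(1-w)=1+2\tau$, that condition reads

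$$U(\tau)=\rho\,q(\tau)+O(\tau^{L+1}),\qquad q(\tau)=e^{-\tau}\sqrt{1+2\tau}=1-\tau^2+\tfrac43\tau^3-\cdots.\tag{14}$$

We claim that $q_1$ is the only vanishing Taylor coefficient of $q$. We have $(1+2\tau)q'=-2\tau q$. In terms of $b_j=(-1)^{j+1}jq_j$, this gives $b_2=2$, $b_3=4$ and

$$b_{j+1}=2b_j-\frac2{j-1}b_{j-1}\qquad(j\ge3).$$

If $j\ge3$ and $0<b_{j-1}\le b_j$, then $b_{j+1}\ge b_j$. The claim follows by induction.

For an admissible pair, $L\le\max(J,1)$. The order-$L$ Taylor polynomial of $q$ then has degree at most $J$, and it solves (14) with $\rho=1$.

Otherwise $L>J$ and $L\ge2$. The coefficient of $\tau^L$ in (14) forces $\rho=0$, and then $U=0$. This is the required linear independence. $\square$

**Theorem 5.** *Fix $d\ge1$ and $\eta>0$, and put*

$$R=\min\Big\{1,\ \min_{(A,J)\ \rm admissible}\max\Big(\frac{n^J}m,\frac{n^A}{m^2}\Big)\Big\}.$$

*Then $\mathcal E(n,m)^2\le CR$. If $n$ is sufficiently large and $m\le n^{d-\eta}$, then for every core there are deterministic unit vectors $x,y$ with*

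$$\mathbb P\big\{|\tilde k_M(x,y)-k(x,y)|\ge c\sqrt R\big\}\ge c.\tag{15}$$

*In particular, $\mathcal E(n,m)^2\asymp R$ in this range.*

*Proof.* If $R=1$, the core $M=0$ proves the upper bound. If $R<1$, then $m\ge2$, and the inner minimum is attained with $A,J\le d$. Lemmas 1 and 4 then apply.

For the lower bound we first choose a separated pair with

$$\frac m{n^{J+1}}+\frac{m^2}{n^{A+1}}\le\frac2R.\tag{16}$$

Always $R\ge1/m$. If equality holds, take $(A,J)=(d-1,-1)$, which is separated because $\deg f=d$. Otherwise take the largest integers $A,J\ge0$ with $n^A/m^2<R$ and $n^J/m<R$. Maximality gives (16). By the definition of $R$ this pair is not admissible, so it is separated. Only finitely many pairs can arise, and the constants of Lemma 3 are uniform over them.

By (9) and Markov's inequality, with probability at least $1/2$ the event $\Omega_n$ holds and $\|H\|_F\le C/\sqrt R$. Moreover $n^{-d/2}/\sqrt R\le(m/n^d)^{1/2}\to0$. On this event, (10) implies

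$$\max\big(e_*,\ \max_{t\in T}e(t)\big)\ge c\sqrt R.\tag{17}$$

To pass to a probability bound, fix $(Z,M)$. The error $p=\tilde k_M-k$ is a polynomial of degree at most $d$ in each query. We claim that

$$\mathbb Ep^4\le C(\mathbb Ep^2)^2\tag{18}$$

under each of the laws $\mathbb E_t$ and $\mathbb E_*$. We use spherical hypercontractivity [12]: a polynomial $P$ on a sphere satisfies $\|P\|_{L^4}\le3^{\deg P/2}\|P\|_{L^2}$. By Hölder's inequality it also satisfies $\|P\|_{L^2}\le3^{\deg P}\|P\|_{L^1}$.

Under $\mathbb E_t$, write $y=tx+\sqrt{1-t^2}\,w$, with $w$ a uniform unit vector in $x^\perp$. Then $\mathbb E_wp^4\le Ch(x)^2$, where $h(x)=\mathbb E_wp^2$. The moments of $w$ of order $2r$ are polynomials of degree $r$ in the entries of $I-xx^\top$, and its odd moments vanish. So $h$ is a nonnegative polynomial of degree at most $4d$ on the sphere, and $\mathbb Eh^2\le C(\mathbb Eh)^2$. This proves (18) for $\mathbb E_t$. For $\mathbb E_*$, use the same argument with $y$ in place of $w$.

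Draw $(x,y)$, independently of $(Z,M)$, from the equal mixture of the $|T|+1$ laws in (17). By (17), (18) and the Paley–Zygmund inequality, $|p(x,y)|\ge c\sqrt R$ with probability at least $c$. Fubini's theorem supplies a deterministic pair. $\square$

**Corollary 6.** *Put $\kappa_1=\kappa_2=0$, $\kappa_3=1/2$, and $\kappa_d=\frac12\lfloor2d/3\rfloor$ for $d\ge4$. For fixed $d$ and $n\to\infty$,*

$$\mathcal E(n,m)\to0\quad\Longleftrightarrow\quad m/n^{\kappa_d}\to\infty.$$

*If $m\le C_0n^{\kappa_d}$ and $n$ is large, then every core errs by at least $c$ with probability at least $c$ at some deterministic unit pair, where $c=c(d,C_0)>0$.*

*Proof.* Let $\kappa$ be the minimum of $\max(J,A/2)$ over admissible pairs. Then $R\to0$ when $m/n^\kappa\to\infty$, and $R$ is bounded below when $m\le C_0n^\kappa$. By Theorem 5, applied along subsequences where necessary, it suffices to show that $\kappa=\kappa_d$.

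For $d\le2$ the pair $(A,J)=(0,0)$ is admissible. For $d=3$ it is not, but $(1,0)$ is. For $d\ge4$, no pair with $\max(J,A/2)<1$ is admissible. Given an integer $\ell\ge2$, the largest pair with $\max(J,A/2)\le\ell/2$ is $(\ell,\lfloor\ell/2\rfloor)$. It is admissible exactly when $\lfloor3\ell/2\rfloor\ge d-1$, that is, when $\ell\ge\lfloor2d/3\rfloor$. $\square$

*Remark 7.* The bad pair lies on a unit circle chosen before the landmarks are drawn. If $M$ depends on $Z$ only through $ZZ^\top$, the law of the error depends only on $x^\top y$. The pair may then be taken on the circle $\mathcal C_n$ of [1]. This covers the Nyström core and its rescaled and ridge-regularized versions.

For $d=3$, formula (4) gives the unbiased core

$$M_{ii}=\frac1{6m},\qquad M_{ij}=-\frac{5+4z_i^\top z_j}{48\,m(m-1)}\quad(i\ne j).$$

Its mean-square error on the sphere is $O(1/m+n/m^2)$. By Theorem 5, this order is optimal for $\sqrt n\le m\le n^{3-\eta}$.

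## 4 The staircase limit

Between consecutive half-integer powers of $n$, the two bounds of Section 2 agree even in the constant.

**Theorem 8.** *Fix a kernel of type (P) or (G) and an integer $A\ge0$. If $n\to\infty$, $m/n^{A/2}\to\infty$ and $m/n^{(A+1)/2}\to0$, then*

$$\mathcal E(n,m)\to\Delta_{A,\lfloor A/2\rfloor}.$$

*Proof.* Put $J=\lfloor A/2\rfloor$. Apply Lemma 1 to a best approximant of $f$ in $V_{A,J}$. In case (P) with $A>d$, apply it instead to $f\in V_{d,0}$. The variance tends to zero, so $\limsup\mathcal E\le\Delta_{A,J}$.

For the reverse inequality, assume $\Delta_{A,J}>0$. In case (P), Lemma 4 shows that $(A,J)$ is separated. Also $A<d$, so $m=o(n^{d/2})$ and Lemma 2 applies. In case (G), we have $\Gamma_j(t)=\gamma^{2j}(1+t)^je^{\gamma^2(1+t)}$, whence

$$V_{A,J}=\{P(t)+P'(t)e^{\gamma^2t}:\ P,P'\text{ polynomials},\ \deg P\le A,\ \deg P'\le J\}.\tag{19}$$

Positivity of $\Delta_{A,J}$ forces $\gamma\ne1$. The exponents $0,\gamma,\gamma^2$ are then distinct, so $(A,J)$ is separated. Lemma 2 applies with $b=A+1$.

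Since $J+1\ge(A+1)/2$, the right side of (9) tends to zero. Consider a core whose supremum in (2) is $\varepsilon$. Integrate (10) over $\Omega_n$ and use Cauchy–Schwarz to obtain

$$\Delta_{A,J}-o(1)\le(1+o(1))\,\varepsilon+o(1)\,(\varepsilon+1).$$

The $o(1)$ terms do not depend on the core. Hence $\liminf\mathcal E\ge\Delta_{A,J}$. $\square$

**Corollary 9.** *Consider the Gaussian kernel on the unit sphere, with fixed $\gamma>0$. If $\gamma=1$, then $\mathcal E(n,m)^2\le C/m$. If $\gamma\ne1$ and $n\to\infty$, then $\mathcal E(n,m)\to0$ exactly when $\log m/\log n\to\infty$. Moreover, for $\gamma\ne1$ and $\varepsilon\to0$,*

$$\inf\Big\{\kappa\ge0:\ \limsup_{n\to\infty}\mathcal E(n,\lceil n^\kappa\rceil)\le\varepsilon\Big\}\sim\frac{\log(1/\varepsilon)}{3\log\log(1/\varepsilon)}.$$

*Proof.* If $\gamma=1$, then $f\in V_{0,0}$ and Lemma 1 applies. Let $\gamma\ne1$ and $L=A+J+2$. We show that, with constants depending only on $\gamma$,

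$$(c/L)^L\le\Delta_{A,J}\le(C/L)^L\qquad(A,J\ge0).\tag{20}$$

Let $S$ be translation by $h=2/L$. Consider the functional that applies $(S-1)^{A+1}(S-e^{\gamma^2h})^{J+1}$ and evaluates at $-1$. It uses only points of $[-1,1]$, has norm at most $C^L$, and annihilates (19). Its absolute value on $f$ is at least

$$e^{-2\gamma}(\gamma h)^{A+1}\big(|\gamma-\gamma^2|h\big)^{J+1}.$$

This proves the lower bound in (20).

The upper bound is classical Hermite–Padé interpolation. The space (19) is the null space of the order-$L$ operator $\mathcal D=\partial^{A+1}(\partial-\gamma^2)^{J+1}$. Choose $v$ in it so that $f-v$ vanishes to order $L$ at zero. Then $|\mathcal D(f-v)|=|\mathcal Df|\le C^L$ on $[-1,1]$. Inverting one first-order factor with zero initial value turns a bound $|t|^j/j!$ into $e^{\gamma^2}|t|^{j+1}/(j+1)!$. After $L$ steps, $|f-v|\le C^L/L!$, which proves (20).

For $\kappa=A/2+1/4$ and $J=\lfloor A/2\rfloor$, we have $L=3\kappa+O(1)$. Theorem 8 and (20) give

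$$\lim_{n\to\infty}\mathcal E(n,\lceil n^\kappa\rceil)=\exp\big(-3\kappa\log\kappa+O(\kappa)\big)>0.$$

Extra landmarks can be ignored, so $\mathcal E$ is nonincreasing in $m$. Both remaining assertions follow. $\square$

## 5 The unit ball

When the norms of the queries vary, the core must also cancel radial terms.

**Theorem 10.** *For $(1+x^\top y)^d$ with fixed $d\ge2$ and $n\to\infty$,*

$$\mathcal E_{\rm ball}(n,m)\to0\quad\Longleftrightarrow\quad m/n^{d/2}\to\infty.$$

*Proof.* For sufficiency, put $P_a(\xi)=\sum_{0\le j\le(d-a)/2}(-\xi^\top\xi/2)^j/j!$. Every polynomial $q$ satisfies $\mathbb Eq(z)=(e^{\nabla^2/2}q)(0)$. Hence $\mathbb E[P_a(\partial)q(z)]=q(0)$ when $\deg q\le d-a$. In (4), take $D=0$ and

$$B=\sum_{a=0}^d\binom da\Big(\frac{(d-a)!}{d!}\Big)^2(\xi^\top\xi')^aP_a(\xi)P_a(\xi').$$

Since $F^{(a)}(0)=d!/(d-a)!$, we get

$$B_y=\sum_{a=0}^d\binom da\frac{(d-a)!}{d!}(\xi^\top y)^aP_a(\xi).$$

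The same identity, applied in $z$, gives $\mathbb E\tilde k_M(x,y)=(1+x^\top y)^d$ for all $x,y$. We have $\|P_a\|^2\le Cn^{(d-a)/2}$. Thus $\|B\|^2\le Cn^d$, and $\|B_y\|^2\le Cn^{d/2}$ on the ball. By (5),

$$\mathcal E_{\rm ball}^2\le C\big(n^{d/2}/m+n^d/m^2\big).$$

For necessity, pass to a subsequence with $m=O(n^{d/2})$. Write $d=2h+a$ with $a\in\{0,1\}$. Then

$$\hat F_a(s)=s^{a/2}\sum_{i=0}^h\pi_is^i,\qquad \pi_i=\binom d{a+2i}\mathbb E(\sqrt n\,x_1)^{2a+2i}.$$

Each $\pi_i$ has a positive limit as $n\to\infty$. Fix distinct radii $r_0,\dots,r_h\in(0,1]$. A Vandermonde system gives bounded weights $w_l$ with $\sum_lw_lr_l^{a+2i}=(-1)^{h-i}\binom hi/\pi_i$ for $0\le i\le h$. Therefore

$$\sum_lw_l\hat F_a(r_l^2s)=s^{a/2}(s-1)^h.$$

For a polynomial $p(t)$ of degree at most $d$, let $[p]_j$ be its coefficient of $Q_j$. Because $Q_j\to t^j$, this is a uniformly bounded combination of the values of $p$ at $d+1$ fixed nodes. Define a functional on kernels $\varphi$ by

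$$\mathcal L\varphi=\sum_{l,l'}w_lw_{l'}\big[\,t\mapsto\mathbb E_t\varphi(r_lx,r_{l'}y)\,\big]_a.$$

Then $\mathcal Lk=\binom da\pi_0^{-2}+o(1)\ge c$. By (6), $\mathcal L\tilde k_M=\langle M,H\rangle$, where

$$H_{ij}=(s_is_j)^{a/2}(s_i-1)^h(s_j-1)^hQ_a(\omega_i^\top\omega_j).$$

Since $2h\ge d/2$,

$$\mathbb E\|H\|_F^2\le C\big(mn^{-2h}+m^2n^{-d}\big)=O(1).$$

If a core has root-mean-square error at most $\varepsilon$ throughout the ball, then $\mathbb E|\mathcal L(\tilde k_M-k)|\le C\varepsilon$. Integrating over $\Omega_n$ and using Lemma 2 gives $c\le C\varepsilon+C(\varepsilon+n^{-d/2})$. So $\varepsilon$ stays bounded away from zero. $\square$

## 6 A semidefinite control and what remains open

The Nyström core is positive semidefinite, as are its ridge-regularized and positively rescaled versions. So is the core of any feature map obtained by applying a matrix to $K(Z,x)$. For $d\ge3$, this restriction costs a power of $n$.

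**Proposition 11.** *Consider $(1+x^\top y)^d$ with fixed $d\ge3$. Fix $\eta>0$ and let $n\to\infty$. If $m\le n^{d-2-\eta}$, then $\liminf\mathcal E_+>0$. If $m\ge n^{d-2+\eta}$, then $\mathcal E_+\to0$.*

*Proof.* By (12), $\beta_d(1)=d!$ and $\beta_{d-2}(1)=2\binom d2d!$. In the first regime, (8) gives $G_{d-2}\succeq\frac32\binom d2G_d$ with probability tending to one. On that event, (7) shows that every $M\succeq0$ satisfies

$$[\mathbb E_t\tilde k_M]_{d-2}-\frac32\binom d2[\mathbb E_t\tilde k_M]_d\ge0.$$

The same expression for $f$ tends to $-\frac12\binom d2$. Hence $e(t)\ge c$ at one of $d+1$ fixed nodes, which proves the lower bound.

For the second regime, note that $\mu_r=\mathbb E(1+g)^r$ satisfies $\mu_{r+1}=\mu_r+r\mu_{r-1}$. Induction gives $\mu_r\ge\sqrt{r!}$, so $p_r(1)\ge1$. Put $\theta_a=1-1/p_{d-a}(1)\ge0$ and $\theta=\max_a\theta_a<1$. In (4), take

$$D=\frac1{d!},\qquad B=-\frac1{d!}\sum_{a=0}^{d-2}\theta_a\frac{(\xi^\top\xi')^a}{a!}.$$

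By (12) and $p_0(1)=p_1(1)=1$, this core is unbiased on the sphere. Its variance is $O(1/m+n^{d-2}/m^2)=o(1)$.

Let $\Psi$ have rows $\psi_i=(\mathrm{He}_\alpha(z_i)/\sqrt{\alpha!})_{|\alpha|\le d-2}$, and let $\Theta=\operatorname{diag}(\theta_{|\alpha|})$. Then

$$d!\,m\,M=I-\frac{\Psi\Theta\Psi^\top-\operatorname{diag}(\Psi\Theta\Psi^\top)}{m-1}\succeq I-\frac\theta{m-1}\Psi\Psi^\top.$$

For independent isotropic rows, Rudelson's inequality in the form [13, Theorem 5.45] gives

$$\mathbb E\big|\|\Psi\|_{\rm op}-\sqrt m\big|\le C\big(\log m\cdot\mathbb E\max_i\|\psi_i\|^2\big)^{1/2}.$$

Hypercontractivity gives $\mathbb E\max_i\|\psi_i\|^2\le C_qm^{1/q}n^{d-2}$ for every fixed $q\ge1$. For $q$ large enough, the right side of the last display is $o(\sqrt m)$. Since $\theta<1$, we have $M\succeq0$ with probability tending to one. Replacing $M$ by zero on the complementary event adds $o(1)$ to the mean-square error. $\square$

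For example, in degree seven the threshold exponent on the sphere is $5$ for positive semidefinite cores and $2$ for unrestricted cores. On the ball it is $7/2$.

All lower bounds above concern standard Gaussian landmarks, bilinear estimators and cores chosen without the data. They do not cover other landmark laws or cores fitted to a known manifold. The constants are not uniform in $d$ or $\gamma$. At the critical scale $m\sim\alpha n^{\kappa_d}$ with $d\ge3$, Theorem 5 gives the order of the error, but we have not determined its limit as a function of $\alpha$. That function would be the analogue, for optimal cores, of the aspect-ratio law in [1].
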